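# Distance Functions on Point Clouds below the Covering Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mémoli and Sapiro approximate the intrinsic distance on a $k$-dimensional sub-manifold of $\mathbb R^d$ by the length of the shortest path inside the union of balls of radius $h$ around $n$ samples. Their analysis requires the balls to cover the manifold. We ask what happens when they do not, and find the exact leading error, at a typical pair of points, for all radii with $h\to0$ and $nh^k\to\infty$. There is a critical radius $h_*$, asymptotically $(2k)^{-1/k}$ times the covering radius. Above it, distances are underestimated exactly as in a smooth band of radius $\sqrt{h^2-h_*^2}$. Below it, they are overestimated by the factor $1+c_k\phi^2$, where $\phi$ is the uncovered fraction of the manifold and $c_k$ is universal. We compute the transition between the two laws and deduce that the best radius gives an error of order $n^{-1/k}(\log n)^{1/k-1/2}$, except on manifolds of constant normal curvature. We also obtain the first-order geodesic tortuosity of the dense Boolean model.

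## 1 Introduction

Intrinsic distances are the input to many procedures in shape comparison and manifold learning, and often only samples of the shape are available. Mémoli and Sapiro [16] proposed to place a ball of radius $h$ around each sample and to measure Euclidean length inside the union. No surface is reconstructed, and $h$ is the only geometric parameter. They proved convergence when the balls cover the manifold, and accordingly sought the smallest covering radius.

A path, however, does not need the whole manifold, since it can go around the holes. Moreover, the two sources of error have opposite signs: holes lengthen paths, while the thickness of the union lets them cut corners. This paper determines the net error and the radius at which it is smallest.

The answer has a simple informal description. To first order, the union of balls behaves like a deterministic medium with refractive index
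$$1+c_k\,\mathbb P(z\text{ is not covered})^2$$
at the point $z$. The square has the following origin. If holes of size $a$ occupy a fraction $\phi$ of space, a straight path meets one after a length $a/\phi$. Missing it takes a turn by an angle $\phi$, at a relative cost $\phi^2$. A geodesic of curvature $\kappa$ in $\mathbb R^d$ then moves off the manifold to the height $u$ which best trades the gain $u\kappa$ against the growth of this index.

The proof has three parts. In §3 we show that, seen along a geodesic, the holes converge to a Poisson process of flat screens, and we define $c_k$ as the least kinetic energy per unit time needed to avoid them. In §4 we transfer this to paths in the covered part of the manifold (Theorem 1). In §5 we allow paths to leave the manifold and obtain the main result, Theorem 2. The best radius is found in §6, and §7 contains concluding remarks. Two proofs are deferred to Appendix A.

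We close with related work. As far as we know, the best previous bound for this estimator is $O(h)$ under coverage, hence $O((\log n/n)^{1/k})$; see the offset estimates of Aamari, Berenfeld and Levrard [1]. Estimators which first reconstruct the manifold converge faster [1, 3], and we make no minimax claim. For hop counts in neighborhood graphs, convergence without coverage is proved in [9], and the time constant at high intensity is bounded in [12]. Geodesic tortuosity of random sets is studied in [18]. The closest analogues of Theorem 1 are the expansion in [5] for highly supercritical lattice percolation, which is linear in the density of defects, and the expansion in [6] for sparse balls that speed up travel. The shape of the holes of a dense Boolean model was found by Hall [11]; see also [7]. Other borrowed techniques are credited where they are used.

## 2 Notation and Preliminary Estimates

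### 2.1 Notation

Let $\mathcal S\subset\mathbb R^d$ be a smooth, compact, connected sub-manifold without boundary, of dimension $k\ge2$. It has volume measure $\mu$, intrinsic distance $d_{\mathcal S}$ and second fundamental form $\mathrm{II}$. The cloud $\mathcal P_n$ consists of $n$ independent uniform points of $\mathcal S$. We write $\Omega$ for the union of the closed Euclidean balls of radius $h=h_n$ centered at these points, and $d_\Omega$ for its length metric, which is $\infty$ when there is no path.

Put $\lambda=n/\mu(\mathcal S)$, and let $\omega_k$ be the volume of the unit $k$-ball. To a radius $r$ we attach
$$\Lambda_r=\lambda\omega_kr^k,\qquad \phi_r=e^{-\Lambda_r},\qquad a_r=\frac r{k\Lambda_r},\qquad \ell_r=\frac{a_r}{\phi_r},\qquad w_r=\frac r{\sqrt{\Lambda_r}}.$$
Here $\phi_r$, $a_r$ and $\ell_r$ are the scales of the uncovered fraction, the size of a hole, and the free path between holes. The uncovered fraction changes by a constant factor at height $w_r$ above $\mathcal S$. We drop the subscript when there is no ambiguity. For $p\in\mathcal S$ let $\rho(p)=d_{\mathcal S}(p,\mathcal P_n)$, and let $V_r=\{\rho\ge r\}$ be the *vacant set*.

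A sequence $r=r_n$ is *moderate* if $\Lambda_r\to\infty$ and $\ell_r\to0$. Then $a\ll r\ll\ell$ and $r\Lambda\to0$. For fixed $s$, the radius $r'=r+(s+o(1))a_r$ is again moderate, and
$$a_{r'}\sim a_r,\qquad \phi_{r'}\sim e^{-s}\phi_r.\tag{1}$$

The abbreviation w.h.p. means with probability tending to one. Constants $c,C$ do not depend on $n$. In the proofs, $\mathcal P_n$ is a Poisson process of intensity $\lambda\mu$; we return to fixed $n$ in the proof of Theorem 2.

### 2.2 Coordinates along a Geodesic

Fix $x\ne y$ in $\mathcal S$, with $y$ outside the cut locus of $x$. This holds for almost every pair. Let $\gamma:[0,L]\to\mathcal S$ be the unit speed minimizing geodesic from $x$ to $y$, and let
$$\kappa(t)=|\ddot\gamma(t)|=|\mathrm{II}(\dot\gamma,\dot\gamma)|.$$

Polar coordinates centered slightly before $x$, on the extension of $\gamma$, give a closed coordinate box $\mathcal N$ with $\gamma$ in its interior. In these coordinates $(t,\xi)\in\mathbb R\times\mathbb R^{k-1}$ we have $\gamma(t)=(t,0)$, the function $t$ is 1-Lipschitz for $d_{\mathcal S}$, and the metric is $dt^2+d\xi^Tg(t,\xi)\,d\xi$.

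Put $\mathbf e=\partial_t$. For a path $p:[0,L']\to\mathcal N$ and $J\subset[0,L']$, set
$$\mathcal E(p;J)=\frac12\int_J|\dot p-\mathbf e|^2ds=\frac12\int_J\big((\dot t-1)^2+\dot\xi^Tg\,\dot\xi\big)ds,$$
and $\mathcal E(p)=\mathcal E(p;[0,L'])$. If $p$ has unit speed and joins $x$ to $y$, then $\mathcal E(p)=L'-L$. By the Ascoli–Arzelà theorem and uniqueness of $\gamma$, such paths converge uniformly to $\gamma$ when their lengths tend to $L$, even if they are not assumed to lie in $\mathcal N$.

For $q=(t_0,\xi_0)$ near $\gamma$ we use the rescaling
$$\Phi_q(\tau,\zeta)=\big(t_0+\ell\tau,\ \xi_0+a\,g(t_0+\ell\tau,\xi_0)^{-1/2}\zeta\big).$$

Paths will be discretized by sequences $j_0=0,j_1,\dots,j_N$ in $\mathbb Z^{k-1}$, called *skeletons*. With $\operatorname{var}(j)=\sum|j_{i+1}-j_i|$, summation over the increments gives
$$\sum_je^{-\operatorname{var}(j)}\le C^N.\tag{2}$$
In particular, at most $(Ce^B)^N$ skeletons have $\operatorname{var}(j)\le BN$.

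### 2.3 Vacancy Probabilities

The restrictions of $V_r$ to sets more than $2r$ apart are independent. At shorter range we use the following bounds.

**Lemma 1** *Let $r$ be moderate and $r/2\le r'\le r$. Uniformly in $p,q\in\mathcal S$ at distance $\delta$,*
$$\mathbb P(p\in V_{r'})\sim\phi_{r'},\qquad \mathbb P(p,q\in V_{r'})\le C\phi_{r'}e^{-c\min(\delta,r)/a_r}.$$
*A set of diameter $O(a)$ meets $V_r$ with probability at most $C\phi$. Two such sets at distance $\delta$ both meet $V_r$ with probability at most $C\phi\,e^{-c\min(\delta,r)/a}$.*

**Proof:**
An intrinsic ball of radius $r'$ has volume $\omega_kr'^k(1+O(r^2))$, and $\Lambda r^2\to0$. This gives the first claim.

For the second, assume $\delta\le2r'$, since otherwise the balls are disjoint. Let $z=\exp_q(sv)$, where $r'-\delta/4<s<r'$ and the unit vector $v$ is within angle $\pi/4$ of the direction opposite to $p$. Convexity of $d_{\mathcal S}(z,\cdot)$ in small balls gives $d_{\mathcal S}(z,p)\ge s+\delta/\sqrt2>r'$. These points $z$ fill a volume at least $cr^{k-1}\delta$, and $\lambda r^{k-1}\asymp1/a$.

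The statements about sets follow by taking $r'=r-Ca$, since $\rho$ is 1-Lipschitz. □

## 3 The Holes as Poisson Screens

Let $\sigma$ be the uniform probability on the unit sphere $S^{k-1}$, and let $(s_i,v_i)$ be a Poisson process on $(0,\infty)\times S^{k-1}$ of intensity $ds\,d\sigma$. Define the random polytope
$$Z=\{z\in\mathbb R^k:\langle z,v_i\rangle\le s_i\text{ for all }i\}.$$
Let $Z'\subset\mathbb R^{k-1}$ be its projection along the first axis. We write $|\cdot|$ for Lebesgue measure in the appropriate dimension.

**Definition 1** *Let $\mathfrak q$ be the translation invariant measure on convex bodies of $\mathbb R^{k-1}$ given by*
$$\mathfrak q(\cdot)=\mathbb E\Big(\frac1{|Z|}\int\mathbf 1\{\zeta+Z'\in\cdot\}\,d\zeta\Big).$$
*Each point $(\tau,Q)$ of a Poisson process of intensity $d\tau\,d\mathfrak q$ gives a* screen *$\{\tau\}\times Q$. The union of the screens is denoted by $\Xi$. An $H^1$ path $\zeta(\tau)$ in $\mathbb R^{k-1}$ is* free *if its graph misses $\Xi$. Its* action *is $\mathcal A(\zeta)=\frac12\int|\dot\zeta|^2$.*

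Screens meet a compact set $F\subset\mathbb R^{k-1}$ at rate $\operatorname{cap}(F)=\mathbb E(|F-Z'|/|Z|)$. The next proof shows that this rate is finite.

**Proposition 1** *Let $r$ be moderate, and let $q_n$ be points whose distance to $\gamma$ tends to zero. Then $\Phi_{q_n}^{-1}(V_r)$ converges in law to $\Xi$ in the Fell topology on closed sets.*

**Proof:**
*Step 1: one hole.* This step is a form of Hall's limit [11], combined with the harmonic mean formula of [2]. Let $W\subset\mathbb R^k$ be compact. Let $p_n\in\mathcal S$ and $\Psi_n:W\to\mathcal S$ satisfy $a^{-1}\exp_{p_n}^{-1}\Psi_n(z)\to z$ uniformly, in some orthonormal frames. We claim that
$$\phi^{-1}\,\mathbb P(V_r\cap\Psi_n(W)\ne\emptyset)\to m(W):=\mathbb E\big(|W-Z|/|Z|\big)<\infty.\tag{3}$$

Take $M>1+\max_W|z|$, and write nearby samples as $\exp_{p_n}((r+as)v)$. A sample with $s<-M$ covers all of $\Psi_n(W)$, and one with $s>M$ covers none of it. There is no sample of the first kind with probability $(e^M+o(1))\phi$. The samples with $|s|\le M$ have intensity $(1+o(1))\,ds\,d\sigma$, and their distance to $\Psi_n(z)$ is $r+a(s-\langle z,v\rangle+o(1))$.

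The variable $\max_{z\in W}\min_i(s_i-\langle z,v_i\rangle)$ has no atom at zero, because the $s_i$ have a joint density and a common shift of them shifts the variable. Hence the limit in (3) equals $e^M\mathbb P(K\cap W\neq\emptyset)$, where $K$ is defined like $Z$ from a Poisson process on $\{s\ge-M\}$.

To identify this limit, let $P_f$ be the Poisson law on $\{s\ge-f(v)\}$, for bounded $f$. The measures $e^{\int fd\sigma}P_f$ are consistent under restriction and define a $\sigma$-finite measure $\mathfrak m$. The limit is $\mathfrak m(K\cap W\ne\emptyset)$.

Translating $K$ by $z$ replaces $s$ by $s+\langle z,v\rangle$. This preserves $\mathfrak m$, since $\int\langle z,v\rangle d\sigma=0$. On $\{0\in K\}$, the measure $\mathfrak m$ is the law of $Z$. Almost every nonempty $K$ is bounded, and it has interior by the absence of atoms. Fubini's theorem now gives
$$\mathfrak m(K\cap W\ne\emptyset)=\int dz\int\frac{\mathbf 1\{z\in K,\ K\cap W\ne\emptyset\}}{|K|}\,d\mathfrak m=\int\mathbb E\,\frac{\mathbf 1\{(z+Z)\cap W\ne\emptyset\}}{|Z|}\,dz=m(W).$$

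*Step 2: a slab.* We use the double sum method of [20]. For compact $F\subset\mathbb R^{k-1}$, each nonempty fiber of $([0,M]\times F)-Z$ along the first axis has measure between $M$ and $M+\operatorname{diam}Z$. Therefore $\operatorname{cap}(F)\le m([0,1]\times F)$, and
$$m([0,M]\times F)/M\to\operatorname{cap}(F)$$
along the integers, by dominated convergence with the term $M=1$ as majorant.

Let $b=\sqrt{r\ell}$, and consider the image under $\Phi_{q_n}$ of $I\times F$, where $|I|=b/\ell$. Cut it into pieces of $t$-length $Ma$. By (3), the probabilities that the pieces meet $V_r$ add up to $(b/\ell)\big(m([0,M]\times F)/M+o(1)\big)$.

To bound the sum over pairs of pieces, cut further into bits of length $a$. There are $O(jb/(Ma))$ pairs of bits which are $j$ places apart and lie in different pieces. We use Lemma 1 for $j\le3r/a$ and independence beyond. The double sum is then at most $Cb/(M\ell)+C(b/\ell)^2$. By Bonferroni's inequalities, and letting $M\to\infty$, the slab meets $V_r$ with probability $(b/\ell)(\operatorname{cap}(F)+o(1))$, uniformly in its position.

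*Step 3.* Write a finite union of closed boxes as $\bigcup I_j\times F_j$, with non-overlapping intervals $I_j$. Cut its image into slabs of $t$-length $b$ separated by gaps of length $3r$. The gaps and leftover parts meet $V_r$ with probability $O(r/b+b/\ell)\to0$, and the slabs are independent. So the probability of missing $V_r$ tends to $\exp(-\sum|I_j|\operatorname{cap}(F_j))$, which is the probability of missing $\Xi$. Convergence of these avoidance probabilities implies convergence in law [17, Ch. 1]. □

The next lemma supplies a crude path whose cost has the right order. Its proof, and that of Proposition 2, is in Appendix A. Fix a unit vector $\mathbf b\in\mathbb R^{k-1}$.

**Lemma 2** *For every $\eta\in(0,1)$ there are $D,\epsilon>0$ with the following property. In each setting below there is a random $F:\mathbb Z\to\{0,1,2,\dots\}$ with*
$$|F(i+1)-F(i)|\le1,\qquad \mathbb P(F(i)\ge m)\le\eta^m,$$
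*such that the piecewise linear path with $\Gamma(i\epsilon)=DF(i)\mathbf b$ behaves as stated.*

1. *In the screen model, $\Gamma$ is free, and $F$ is a shift-equivariant function of $\Xi$.*
2. *For moderate $r$, w.h.p. the graph of $\Gamma$ over $[0,L/\ell]$ misses $\Phi_x^{-1}(V_r)$, and $|\Gamma|\le D\ell^{-1/2}$ there.*

Let $E_T(\zeta_0,\zeta_1)$ be the infimum of the action over free paths on $[0,T]$ from $\zeta_0$ to $\zeta_1$.

**Proposition 2** *There is a constant $c_k\in(0,\infty)$, depending only on $k$, such that as $T\to\infty$:*

1. *$E_T(\zeta_0,\zeta_1)/T\to c_k$ in probability, for fixed $\zeta_0,\zeta_1$.*
2. *For fixed $R,\delta>0$, w.h.p. every free path on $[0,T]$ with $|\zeta(0)|\le RT$ has action greater than $(c_k-\delta)T$.*

## 4 Geodesics in the Covered Part of the Manifold

Throughout this section $r$ is moderate. Proposition 1 describes boundedly many free path lengths, whereas $\gamma$ contains $L/\ell\to\infty$ of them. The following lemmas pass from the first scale to the second.

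**Lemma 3 (Upper Bound)** *For every $\delta>0$, w.h.p. some path in $\{\rho<r\}$ joins $x$ to $y$ and has length at most $L+(c_k+\delta)\phi^2L$.*

**Proof:**
Take $\Gamma$ from Lemma 2. It vanishes at $0$ and $L/\ell$ with probability at least $1-3\eta$, and its action per unit time is at most $C_0=D^2/\epsilon^2$. We improve it on most blocks.

Given $\alpha>0$, choose an integer $M$ with $\eta^M\le\alpha$. By Proposition 2 we can choose $T\in\epsilon\mathbb N$, and then $R$, so that the following event has probability greater than $1-\alpha$: for all $0\le j,j'\le M$, some free path on $[0,T]$ joins $jD\mathbf b$ to $j'D\mathbf b$ within $B(0,R)$, with action less than $(c_k+\delta/2)T$.

This event is Fell-open, since the graph of a path is compact. By Proposition 1, for large $n$ it has probability at least $1-2\alpha$ for $\Phi_x^{-1}(V_r)$ on each block $[iT,(i+1)T]\subset[0,L/\ell]$. If it occurs and $F\le M$ at both ends of the block, we replace $\Gamma$ on the block by the corresponding path. Each block is left unchanged with probability at most $4\alpha$. By Markov's inequality, the fraction of unchanged blocks is at most $\sqrt\alpha$ with probability at least $1-4\sqrt\alpha$.

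The resulting path $\zeta$ has action at most $(c_k+\delta/2+C_0\sqrt\alpha+o(1))L/\ell$. Since $\ell\sup|\zeta|\to0$, the speed of $\tau\mapsto\Phi_x(\tau,\zeta(\tau))$ is at most
$$\ell+\ell\phi^2\big((\tfrac12+o(1))|\dot\zeta|^2+o(1)\big).$$
Integrating, and letting $\alpha\to0$ and then $\eta\to0$, gives the claim. □

For §5 we need a lower bound which applies to portions of a path.

**Lemma 4 (Lower Bound)** *For all $B,\eta>0$ there is $T_0$ such that w.h.p. the following holds. Let $p:[0,L']\to\mathcal N$ be any Lipschitz path from $x$ to $y$ with $L'\le2L$ and $\mathcal E(p)\le B\phi_r^2$. Let $J$ be any union of non-overlapping intervals of length at least $T_0\ell_r$ on which $\rho(p)\le r$. Then*
$$\mathcal E(p;J)\ge c_k\phi_r^2(|J|-\eta).$$

**Proof:**
We count skeletons, as is usual in first passage percolation [14]. Fix a small $\delta>0$. In this proof $a,\ell,\phi,\Phi_q$ refer to the radius $r'=r+\delta a_r$.

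Let $T$ be large and $N=\lfloor L/(T\ell)\rfloor$. Let $s_i$ be the first time at which $t(p)=iT\ell$, and put $I_i=[s_i,s_{i+1}]$. Let $j_i$ be a lattice point nearest to $\xi(p(s_i))/(Ta)$. Since $\int|\dot p-\mathbf e|\le C\phi$, we have
$$\operatorname{var}(j)\le CN,\qquad \sum_i\big||I_i|-T\ell\big|=o(1),\qquad L'-s_N=o(1).$$
By (2) there are at most $C_1^N$ possible skeletons, where $C_1$ *does not depend on $T$*. The points $q=(iT\ell,Taj_i)$ which they define are within $O(\phi)$ of $\gamma$.

Call such a point $q$ *cheap* if there is a path $\zeta$ on $[0,T]$ with $|\zeta(0)|\le RT$ and $\mathcal A(\zeta)\le(c_k-\delta)T$, whose open tube
$$\{(\tau,\zeta'):1<\tau<T-1,\ |\zeta'-\zeta(\tau)|<\delta/2\}$$
misses $\Phi_q^{-1}(V_{r'})$. Here $R=\sqrt k\,\sup\|g\|^{1/2}$.

These paths form a compact family in the uniform norm, so cheapness is a Fell-closed event. For $\Xi$ it yields a free path on $[2,T-2]$ of the kind excluded by Proposition 2(2). Hence, for large $n$, each $q$ is cheap with probability at most $\varepsilon_T$, where $\varepsilon_T\to0$ as $T\to\infty$. The events for different $i$ are independent, because $\ell\gg r$. Some skeleton has more than $\delta N$ cheap points with probability at most $(2C_1\varepsilon_T^\delta)^N$. Fix $T$ so that this tends to zero.

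Suppose that $I_i\subset J$ and $\mathcal E(p;I_i)\le(c_k-2\delta)T\ell\phi^2$. We show that the corresponding $q$ is cheap. By Cauchy–Schwarz, $|I_i|\sim T\ell$ and
$$t(p(s))=iT\ell+(s-s_i)+o(\ell)\quad\text{on }I_i.$$
Parametrize $I_i$ affinely by $[0,T]$, and put $\zeta=g(q)^{1/2}(\xi(p)-Taj_i)/a$. Then $|\zeta(0)|\le RT$ and $\mathcal A(\zeta)\le(c_k-\delta)T$.

These paths $\zeta$ are uniformly Hölder. So the image under $\Phi_q$ of any point of the tube is within $(\delta/2+o(1))a$ of a point of $p(I_i)$ with the same $t$-coordinate. It therefore has $\rho<r'$, and $q$ is cheap.

Finally, $J$ consists of at most $2L/(T_0\ell_r)$ intervals, so the blocks containing their endpoints have total length at most $CT/T_0+o(1)$. Summing over the blocks inside $J$ which are not cheap,
$$\mathcal E(p;J)\ge(c_k-2\delta)\phi^2\big(|J|-CT/T_0-\delta L-o(1)\big).$$
By (1), $\phi^2\sim e^{-2\delta}\phi_r^2$. It suffices to take $\delta$ small and $T_0/T$ large. □

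The last lemma says that no nearly straight path stays much farther than $a$ inside the covered set. It will limit the height of paths in §5.

**Lemma 5 (Clearance)** *Let $N=\lceil L/\ell\rceil$. For a Lipschitz path $p:[0,L']\to\mathcal N$ from $x$ to $y$, cut $[0,L']$ into intervals $I_0,\dots,I_{N-1}$ at the first times when $t(p)=iL/N$, $0<i<N$. Then w.h.p. every such path satisfies*
$$\frac1N\sum_i\Big(r-\max_{I_i}\rho(p)\Big)_+\le Ca\Big(1+\frac1\phi\int|\dot p-\mathbf e|\Big).$$

**Proof:**
For $j\in\mathbb Z^{k-1}$, let $\Sigma_{ij}$ be the middle half of the segment $[iL/N,(i+1)L/N]\times\{aj\}$, when this lies in $\mathcal N$. Put $Y_{ij}=(r-\max_{\Sigma_{ij}}\rho)_+/a$.

Place points at spacing $a$ on $\Sigma_{ij}$. For $0\le m\le k\Lambda/2$, let $X$ count those in $V_{r-ma}$. By Lemma 1,
$$\mathbb EX\ge c\,\phi_{r-ma}/\phi_r\ge ce^{cm},\qquad \operatorname{Var}X\le C\,\mathbb EX.$$
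So $\mathbb P(Y_{ij}>m)\le\mathbb P(X=0)\le Ce^{-cm}$. As $Y_{ij}\le k\Lambda$, it follows that $\mathbb Ee^{c'Y_{ij}}\le C$ for some $c'>0$.

Variables with different $i$ are independent. By (2) and Markov's inequality, w.h.p. every skeleton satisfies $\sum_iY_{ij_i}\le C(N+\operatorname{var}(j))$.

Choose $aj_i$ within $Ca$ of the value of $\xi(p)$ at the start of $I_i$, with $j_0=j_N=0$. Then $\operatorname{var}(j)\le CN+Ca^{-1}\int|\dot p-\mathbf e|$. Also, each point of $\Sigma_{ij_i}$ is within $C(a+\int_{I_i}|\dot p-\mathbf e|)$ of $p(I_i)$. The claim follows because $\rho$ is 1-Lipschitz and $1/N\le a/(L\phi)$. □

**Remark 1** *Lemmas 4 and 5 remain true if $x$ and $y$ are added to the cloud. Indeed, the tubes and segments used in their proofs lie at distance at least $c\ell\gg r$ from both points.*

Combining Lemma 3 with Lemma 4 for $J=[0,L']$, we obtain the following.

**Theorem 1 (Cost of the Holes)** *Let $r$ be moderate, and let $d_r$ be the length metric of $\{\rho\le r\}\subset\mathcal S$. Then, in probability,*
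$$\frac{d_r(x,y)-L}{\phi_r^2}\to c_kL.$$

**Corollary 1 (Tortuosity of the Boolean Model)** *Take unit balls centered at a homogeneous Poisson process in $\mathbb R^k$, with uncovered fraction $\phi\to0$. Take two points at distance $R$, where $R\phi\log(1/\phi)\to\infty$. The shortest covered path between them has length $R\,(1+(c_k+o(1))\phi^2)$, in probability.*

**Proof:**
Apply Theorem 1 on the flat torus $(S^1)^k\subset\mathbb R^{2k}$, with $L=1$ and $r=1/R$. Paths from $x$ of length at most $2$ do not distinguish the torus from $\mathbb R^k$. □

## 5 Distance Functions in the Union of Balls

For large $n$, let the *critical radius* $h_*$ be the unique solution of
$$\phi_{h_*}^2=w_{h_*}\qquad\text{with }\Lambda_{h_*}\ge1.$$
Write $\Lambda_*$ and $w_*$ for the corresponding quantities. Then
$$\Lambda_*\sim\frac{\log n}{2k},\qquad w_*=(\lambda\omega_k)^{-1/k}\Lambda_*^{1/k-1/2}\asymp n^{-1/k}(\log n)^{1/k-1/2}.\tag{4}$$

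**Theorem 2 (Exact Error)** *Let $h\to0$ and $nh^k\to\infty$. Put $\beta_n=\Lambda_h-\Lambda_*$ and $\mathcal D_n=d_\Omega(x,y)-d_{\mathcal S}(x,y)$. The following limits hold in probability, whether or not $x$ and $y$ are added to the cloud.*

1. **Small radii.** *If $\beta_n\to-\infty$, then*
$$\frac{\mathcal D_n}{\phi_h^2}\to c_kL.$$
2. **Critical radii.** *If $\beta_n\to\beta\in\mathbb R$, then*
$$\frac{\mathcal D_n}{w_*}\to\int_0^L\psi_\beta(\kappa(t))\,dt,\qquad\text{where}\quad\psi_\beta(\kappa)=\min_{v\ge0}\big(c_ke^{kv^2-2\beta}-v\kappa\big).$$
3. **Large radii.** *If $\beta_n\to+\infty$, then*
$$\frac{\mathcal D_n}{\sqrt{h^2-h_*^2}}\to-\int_0^L\kappa(t)\,dt.$$

**Proof:**
*Step 1: reductions.* A cloud of $n$ points lies w.h.p. between Poisson clouds of intensities $\lambda(1\pm n^{-1/3})$, and $d_\Omega$ is monotone in the cloud. This change of intensity replaces $\beta_n$ by $\beta_n(1\pm n^{-1/3})+o(1)$, and multiplies the relevant normalization by $1+o(1)$. So we may keep the Poisson model.

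Let $\varepsilon_n$ be the normalization in the case at hand. Put $r=h$ in cases 1 and 2, put $r=h_*$ in case 3, and let $u_0=\sqrt{h^2-r^2}$. We have the identities
$$\phi_h^2=e^{-2\beta_n}w_*,\qquad \frac{w_h}{w_*}=\Big(\frac{\Lambda_h}{\Lambda_*}\Big)^{\frac1k-\frac12},\qquad \frac{h^2-h_*^2}{w_*^2}=\Lambda_*\Big(\big(1+\tfrac{\beta_n}{\Lambda_*}\big)^{2/k}-1\Big).$$
They imply
$$w_r\le C\phi_r^2,\qquad h^2=o(\varepsilon_n),\qquad w_r=o(\varepsilon_n)\ \text{ in cases 1 and 3}.\tag{5}$$
In particular $\ell_r^2\le Ca_r\to0$, so $r$ is moderate.

Write a point within distance $h$ of $\mathcal S$ as $z=p+\nu$, where $p\in\mathcal S$ and $\nu$ is normal at $p$ [10]. Call $u=|\nu|$ its height. If $q\in\mathcal S$ and $\delta=d_{\mathcal S}(p,q)\le Ch$, then $|p-q|^2=\delta^2(1+O(\delta^2))$ and $|\langle\nu,p-q\rangle|\le Cu\delta^2$. Hence
$$u^2+(1+Ch)\rho(p)^2\le h^2\ \Longrightarrow\ z\in\Omega\ \Longrightarrow\ u^2+(1-Ch)\rho(p)^2\le h^2.\tag{6}$$
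In case 2, for fixed $v\ge0$, a radius $r_v=(1+O(h))\sqrt{h^2-v^2w_*^2}$ equals $h-(kv^2/2+o(1))a_h$. By (1) it is moderate, and
$$\phi_{r_v}^2\sim w_*e^{kv^2-2\beta}.\tag{7}$$

*Step 2: upper bounds.* In case 1, Lemma 3 suffices, since $\{\rho<h\}\subset\Omega$.

In the other cases, let $X$ be a smooth normal field on $\mathcal S$ which vanishes at $x$ and $y$. Let $p$ be a unit speed path in $\mathcal S$ from $x$ to $y$, of length $L'\to L$. The lifted path $z=p+\varepsilon_nX(p)$ has speed $1-\varepsilon_n\langle X,\mathrm{II}(\dot p,\dot p)\rangle+O(\varepsilon_n^2)$. Since $\mathcal E(p)\to0$, its length is
$$L'-\varepsilon_n\int_0^L\langle X(\gamma),\ddot\gamma\rangle\,dt+o(\varepsilon_n).\tag{8}$$

In case 3, take $\sup|X|<1$, and take $p$ from Lemma 3 with radius $h_*$. Then $L'-L=O(w_*)=o(\varepsilon_n)$. Also $hh_*^2=o(\varepsilon_n^2)$, as one sees separately for $h\le2h_*$ and $h>2h_*$. So $z$ lies in $\Omega$ by (6). Letting $X(\gamma)$ approximate $\ddot\gamma/\kappa$ on $\{\kappa>0\}$ gives the upper bound.

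In case 2, partition $[0,L]$ finely, and choose $v_j$ slightly larger than $\max|X(\gamma)|$ on the $j$-th interval. Apply Lemma 3 to the $j$-th arc of $\gamma$ with radius $\sqrt{h^2-v_j^2w_*^2}$, and concatenate the resulting paths. Each converges uniformly to its arc, and $h^3=o(w_*^2)$, so the lift lies in $\Omega$ by (6). By (7) and (8), for every $\delta>0$ we have w.h.p.
$$\frac{\mathcal D_n}{w_*}\le\int_0^L\Big(c_ke^{k|X(\gamma)|^2-2\beta}-\langle X(\gamma),\ddot\gamma\rangle\Big)dt+\delta.$$
Let $v(t)$ be the minimizer in $\psi_\beta(\kappa(t))$. The upper bound follows by letting $X(\gamma)$ tend boundedly and almost everywhere to $v\ddot\gamma/\kappa$, understood as zero where $\kappa=0$.

*Step 3: length of a shortest path.* Let $z=p+\nu:[0,L']\to\Omega$ be a unit speed shortest path from $x$ to $y$. By Step 2, w.h.p. it exists and $\mathcal D_n=L'-L\le C\varepsilon_n$.

Let $A_\nu$ be the shape operator. The tangential part of $\dot z$ is $(I-A_\nu)\dot p$. So $p$ has speed at most $1+Ch$, converges uniformly to $\gamma$, and lies in $\mathcal N$. With $\mathbf e$ evaluated at $p$,
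$$|\dot p-\mathbf e|\le|\dot z-\mathbf e|+Ch,\qquad |\dot u|\le|\dot z-\mathbf e|,\tag{9}$$
and
$$\dot t=\langle(I-A_\nu)^{-1}\mathbf e,\dot z\rangle=1-\tfrac12|\dot z-\mathbf e|^2+\langle\nu,\mathrm{II}(\mathbf e,\mathbf e)\rangle+O(h|\dot z-\mathbf e|+h^2).$$
Put $\mathcal F=\frac12\int|\dot z-\mathbf e|^2$, and let $\tilde\kappa(s)$ be the value of $|\mathrm{II}(\mathbf e,\mathbf e)|$ at $p(s)$. Integrating, and using $h^2=o(\varepsilon_n)$, we get
$$\mathcal D_n\ge(1-o(1))\mathcal F-\int u\tilde\kappa\,ds-o(\varepsilon_n).\tag{10}$$

*Step 4: height of a shortest path.* Apply Lemma 5 to $p$ with radius $r$. Put
$$m_i=\Big(r-\max_{I_i}\rho(p)\Big)_+,\qquad b_i=\int_{I_i}|\dot u|,\qquad H=\sqrt{\mathcal F}+h.$$
At a time in $I_i$ where $\rho(p)$ is largest, (6) gives $u^2\le u_0^2+2rm_i+Chr^2$. Moreover $u-u_0\le r$ everywhere. Thus
$$(u-u_0)_+^2\le C(rm_i+hr^2+rb_i)\quad\text{on }I_i.$$
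By (9), both $\sum b_i$ and $\sum\big||I_i|-L/N\big|$ are at most $CH$. Lemma 5 therefore yields
$$\int(u-u_0)_+^2\le C\big(ra(1+H/\phi)+hr^2+r\ell H+r^2H\big)\le Cw_r^2\,(1+H/\phi_r).\tag{11}$$
Here we used $ra=w_r^2/k$, $r\le\ell$ and $h\le H$.

By Cauchy–Schwarz and (5), $\int(u-u_0)_+\le Cw_r+C\sqrt{w_r}\,H$. Inserting this in (10) gives, for every $\eta>0$,
$$\mathcal D_n\ge(1-\eta)\mathcal F-u_0\int\tilde\kappa\,ds-C_\eta w_r-o(\varepsilon_n).\tag{12}$$

*Step 5: lower bounds.* In case 3, (12) and (5) finish the proof.

In cases 1 and 2 we have $u_0=0$, so (12) and Step 2 give $\mathcal F\le C\phi_h^2$. By (9), $\mathcal E(p)\le\mathcal F+o(\varepsilon_n)$.

In case 1, apply Lemma 4 with radius $(1+Ch)h$ and $J=[0,L']$, as (6) permits. This gives $\mathcal F\ge(c_kL-o(1))\phi_h^2$, and (12) finishes the proof.

In case 2, (11) gives $\int u^2\le Cw_*^2$. Fix $\delta>0$ and consider the levels $0,\delta,2\delta,\dots,M$. Cut $[0,L']$ into equal intervals of length between $T\ell_h$ and $2T\ell_h$. On each interval, let $v(s)$ be the largest level not exceeding the minimum of $u/w_*$ there.

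By (6), on the set where $v(s)$ equals a given level $v$ we have $\rho(p)\le r_v$, with $r_v$ as in (7). If the constant $T$ is large enough, Lemma 4 applies to each of these finitely many sets. Summing over the levels,
$$\mathcal F\ge w_*\Big(\int c_ke^{kv(s)^2-2\beta}ds-\delta\Big).$$

On intervals with $v<M$, the difference $u-w_*v$ is at most $\delta w_*$ plus the oscillation of $u$. On the others it is at most $u^2/(Mw_*)$. Hence
$$\int(u-w_*v)\le\delta w_*L'+2T\ell_h\int|\dot u|+Cw_*/M.$$
The middle term is $O(\ell_h\phi_h)=O(a_h)=o(w_*)$. Now (10) gives
$$\frac{\mathcal D_n}{w_*}\ge\int\big(c_ke^{kv^2-2\beta}-v\tilde\kappa\big)ds-C(\delta+1/M)-o(1).$$
The integrand is at least $\psi_\beta(\tilde\kappa)$, whose integral tends to $\int_0^L\psi_\beta(\kappa)\,dt$. Let $\delta\to0$ and $M\to\infty$. □

**Remark 2** *Coverage occurs at $\Lambda_h\sim\log n$ [13], so $h_*$ is asymptotically $(2k)^{-1/k}$ times the covering radius. For surfaces this factor is $1/2$. At the covering radius, the error on a surface is $-\frac{\sqrt3}2h\int\kappa\,dt+o(h)$.*

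**Remark 3** *If each sample is displaced by at most $\Delta$, the union lies between the noise-free unions of radii $h\pm\Delta$. So Theorem 2 is unchanged when $\Delta=o(a_h)$ in cases 1 and 2, and when $h\Delta=o(h^2-h_*^2)$ in case 3.*

## 6 Choice of the Radius

We now consider a typical entry of the distance matrix. Let $p_1,p_2$ be the first two samples, and let $\mathcal D_n=d_\Omega(p_1,p_2)-d_{\mathcal S}(p_1,p_2)$.

**Corollary 2** *Let $h_n$ be any deterministic sequence of radii.*

1. *The sequence $\mathcal D_n/w_*$ is tight if and only if $\beta_n$ is bounded.*
2. *It tends to zero in probability if and only if $|\mathrm{II}(v,v)|$ has the same value $\kappa_0$ for all unit tangent vectors $v$, and*
$$e^{-2\beta_n}\to\frac{\kappa_0}{c_k\sqrt{2ek}}.$$

**Proof:**
We argue along subsequences, conditioning on $p_1,p_2$. If $\Lambda_h$ stays bounded, the ball around $p_1$ is isolated with probability bounded below, and then $\mathcal D_n=\infty$. If $\Lambda_h\to\infty$ and $\beta_n\to-\infty$, then $\mathcal D_n/w_*\to\infty$ by case 1 of Theorem 2.

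If $\beta_n\to+\infty$, monotonicity in $h$ lets us assume $h\to0$. Case 3 then gives $\mathcal D_n/w_*\to-\infty$ on the event $\int\kappa>0$. This event has positive probability, since a compact $\mathcal S$ is not totally geodesic. Together with case 2, this proves the first statement.

If $\beta_n\to\beta$, the limit $\int\psi_\beta(\kappa)$ is continuous in the pair of points, off the cut locus. Suppose it vanishes for almost every pair. Dividing by $L$ and letting the points merge gives $\psi_\beta(|\mathrm{II}(v,v)|)=0$ for every unit $v$. The converse is immediate. Finally, $\psi_\beta(\kappa)=0$ exactly when
$$\kappa=c_ke^{-2\beta}\min_{v>0}\frac{e^{kv^2}}v=c_ke^{-2\beta}\sqrt{2ek}.\qquad\square$$

The best order of the error is therefore $w_*$, apart from the manifolds in the second statement. Among hypersurfaces, these are only the round spheres. By (4), this order is smaller by a factor $\sqrt{\log n}$ than what any covering radius achieves. For surfaces it is $n^{-1/2}$.

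## 7 Concluding Remarks

We have shown that the union of balls measures a typical distance best when it still leaves a fraction $n^{-1/(2k)+o(1)}$ of the manifold uncovered, and we have computed the error on both sides of that point.

The results concern a fixed or a typical pair of points, and not the maximum over all pairs. This distinction matters for surfaces. When $k=2$, the expected number of isolated balls in the critical window is asymptotic to $ne^{-4\Lambda_h}$, which tends to $\mu(\mathcal S)e^{-4\beta}/\pi$. The best radius thus lies in the window where the last isolated balls disappear (compare [19]). When $k\ge3$ they disappear much earlier, at $\Lambda_h\sim2^{-k}\log n$.

We have not treated manifolds with boundary, non-uniform densities, or noise comparable to $h$. The constant $c_k$ is characterized by Proposition 2, but we do not know its value in any dimension.

## A Deferred Proofs

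**Proof: (Lemma 2)**
For $i\in\mathbb Z$ and $j\ge0$, the *cell* $(i,j)$ is the open set
$$\big((i-1)\epsilon,(i+1)\epsilon\big)\times B(jD\mathbf b,2D).$$
It is *bad* if it meets $\Xi$ in the first setting, or $\Phi_x^{-1}(V_r)$ in the second. In the second setting we test only the cells with $0\le i\epsilon\le L/\ell+\epsilon$ and $j\le\ell^{-1/2}$, and declare the others good. Given $\theta\in(0,1)$, we first find $D,\epsilon$ such that, for every finite set $A$ of cells,
$$\mathbb P(\text{all cells of }A\text{ are bad})\le\theta^{|A|}.\tag{13}$$

Consider the second setting, and identify cells with their images in $\mathcal N$. Tile $\mathcal N$ by small coordinate cubes of side $a$, grouped into large cubes of side $\lceil r/a\rceil a$. For a large cube $Q$, let $X_Q$ be the number of cells of $A$ which meet $V_r\cap Q$. Since $r\ll\epsilon\ell$, the cube meets cells with at most three values of $i$. Hence
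$$X_Q\le C\big(1+\operatorname{diam}(V_r\cap Q)/(Da)\big).$$

Let $Q'\subset Q$ be a small cube. Summing the last bound of Lemma 1 over a second small cube gives
$$\mathbb P\big(V_r\cap Q'\ne\emptyset,\ \operatorname{diam}(V_r\cap Q)\ge ma\big)\le C\phi e^{-cm}.$$
So for $\alpha\ge1$ and $D\ge C\alpha$ we have $\mathbb E(e^{\alpha X_Q};\,V_r\cap Q'\ne\emptyset)\le Ce^{C\alpha}\phi$. If $n_Q$ small cubes of $Q$ meet a cell of $A$, then
$$\mathbb Ee^{\alpha X_Q}\le1+Ce^{C\alpha}\phi\,n_Q,\qquad \sum_Qn_Q\le CD^{k-1}\epsilon|A|/\phi.$$

Color the large cubes with a bounded number $\chi$ of colors, so that cubes of the same color are more than $2r$ apart. Hölder's inequality and independence give
$$\mathbb E\exp\Big(\frac\alpha\chi\sum_QX_Q\Big)\le\exp\big(Ce^{C\alpha}D^{k-1}\epsilon|A|\big).$$
If all cells of $A$ are bad, then $\sum X_Q\ge|A|$. Choosing $\alpha$ large, then $D$, and then $\epsilon$ small proves (13) for large $n$. The event in (13) is Fell-open, so Proposition 1 and stationarity give (13) for $\Xi$ as well.

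We now use the Lipschitz percolation construction of [8]. Consider walks on $\mathbb Z^2$ which may step from any $(i,j)$ to $(i\pm1,j-1)$, and from a bad cell $(i,j)$ to $(i,j+1)$. Sites with $j<0$ are good. Let $F(i)\ge0$ be the greatest height reached in column $i$ by a walk starting at height zero.

A self-avoiding walk ending at $(i,j)$ with $l$ downward steps makes $j+l$ upward steps from distinct bad cells. For $m\ge1$ and $\theta=\eta/18$, it follows that
$$\mathbb P(F(i)\ge m)\le\sum_{j\ge m}\sum_{l\ge0}3^{j+2l}\theta^{j+l}\le3(3\theta)^m\le\eta^m.$$
By maximality, the cell $(i,F(i))$ is good and $F(i\pm1)\ge F(i)-1$. The graph of $\Gamma$ lies in these cells. In the second setting, a union bound shows that w.h.p. those over $[0,L/\ell]$ are all among the tested cells. □

**Proof: (Proposition 2)**
We use two observations. First, if no screen meets $I\times B$, where $B$ is a ball of radius $R$, then any two points of $B$ can be joined during $I$ with action at most $2R^2/|I|$. We call this a *switch*.

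Second, the law of $\Xi$ is invariant under time reversal and under the shears $(\tau,\zeta)\mapsto(\tau,\zeta+\zeta_0+\tau v)$. As for other quadratic actions in Poisson environments [4], this gives
$$E_T(\zeta_0,\zeta_1)\overset{\rm law}=E_T(0,0)+|\zeta_1-\zeta_0|^2/(2T).\tag{14}$$

*Existence.* Take $\Gamma$ from Lemma 2, with $\eta=1/2$. Let $X_{ij}$ be the infimum of the action of free paths from $(i\epsilon,\Gamma(i\epsilon))$ to $(j\epsilon,\Gamma(j\epsilon))$. This family is stationary, ergodic and subadditive, and $0\le X_{ij}\le C(j-i)$. By Kingman's theorem [15], $X_{0j}/(j\epsilon)$ converges almost surely to a finite constant $c_k$.

Almost surely, a given ball meets no screen during some neighborhood of a given time. So a switch joins $(\tau,0)$ to $\Gamma$, forwards or backwards, within time $\epsilon$, at a cost which is tight uniformly in $\tau$. Thus
$$X_{-1,\lceil T/\epsilon\rceil+1}-O_{\mathbb P}(1)\le E_T(0,0)\le X_{1,\lfloor T/\epsilon\rfloor-1}+O_{\mathbb P}(1).$$
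Together with (14), this proves statement 1.

*Positivity.* Let $T=NM$, and suppose that a free path from $0$ has action at most $N/(4M)$. Its total variation is at most $N$, so the lattice points $j_i$ nearest to $\zeta(iM)$ form one of at most $C^N$ skeletons.

On at least half of the blocks $[iM,(i+1)M]$, the action is at most $1/(2M)$, so the path stays in $B(j_i,1+\sqrt k)$. No screen in such a block can contain this ball. Screens containing it arrive at a rate $c>0$, since $Z$ contains any given ball with positive probability. The whole event therefore has probability at most $(2Ce^{-cM/2})^N$. For large fixed $M$ this tends to zero, and so $c_k\ge1/(4M^2)$.

*Free endpoints.* It suffices to consider paths with action at most $c_kT$. They stay in $B(0,R'T)$, where $R'=R+\sqrt{2c_k}$. Fix a small $\alpha>0$ and an $\alpha T$-net $\mathcal G$ of this ball, of cardinality independent of $T$. We shall move both endpoints to $\mathcal G$.

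Consider all triples consisting of a point $\zeta_0\in\mathcal G$, an integer $i\in[\alpha T,2\alpha T]$, and a lattice point $\zeta_1$ within $2\alpha T$ of $\zeta_0$. For each triple, apply Lemma 2 after shearing along the line through $(0,\zeta_0)$ and $(i,\zeta_1)$, whose slope is at most $2$. We get a free *guide*, whose speed is bounded independently of $\alpha$. There are polynomially many triples. So, by Lemma 2 and Poisson tail bounds, w.h.p. all of the following hold:

- every guide stays within $\log^2T$ of its line on $[0,T]$;
- every cylinder $[i,i+1]\times B(\zeta_1,2\log^2T)$ meets at most $\sqrt T$ screens;
- no screen meets $[0,T^{-1/2}]\times B(\zeta_0,2\log^2T)$, for any $\zeta_0\in\mathcal G$.

Given the path $\zeta$, choose $i$ so that its action on $[i,i+1]$ is at most $2c_k/\alpha$. Choose $\zeta_0$ and $\zeta_1$ nearest to $\zeta(i)$. Start at $(0,\zeta_0)$ and switch to the guide. Follow the guide, and switch to $\zeta$ during a subinterval of $[i,i+1]$ of length at least $1/(2\sqrt T)$ in which the cylinder is clear. The added action is at most $C\alpha T+O(\sqrt T\log^4T)$.

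Do the same at the other end, using time reversal. We obtain
$$\min_{\zeta_0,\zeta_0'\in\mathcal G}E_T(\zeta_0,\zeta_0')\le\mathcal A(\zeta)+C\alpha T+o(T).$$
By (14) and statement 1, the left side is w.h.p. at least $(c_k-\alpha)T$. Taking $\alpha$ small proves statement 2. □
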